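# Sharp Tail Bounds for Prediction of Stationary Renewal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax one-step Kullback–Leibler (KL) risk for stationary binary renewal processes is $\Theta(n^{-1/2})$ [7], and two recent papers attain it in polynomial time [2, 13]. These results control only the mean of the loss $L$. We determine its worst-case tail over all finite-mean gap laws. With $z=n\varepsilon^2$, one tuning-free predictor, running in linear time and logarithmic space, satisfies $\mathbb P(L>\varepsilon)\le(1/12+o(1))\log^3z/z$ as $z\to\infty$, uniformly in $n$ and the gap law. The constant $1/12$ is optimal, and integrating the bound recovers the $n^{-1/2}$ risk. If the threshold $\varepsilon$ is prescribed and the mean risk must remain rate-optimal, the optimal constant is $1/24$. Without the mean constraint, the minimax tail has order $\log z/z$. We also find the minimax order of every moment of $L$, and the exact leading constant for every moment of order at least two. In particular, the minimax mean squared loss is $(1+o(1))\log^3n/(12n)$.

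## 1 Introduction

A forecaster observes one history of a renewal process and incurs the loss attached to that history. We ask how likely this loss is to be large when the gap law is known only to have a finite mean.

Two extreme criteria are understood. On average over stationary histories, the minimax KL loss is $\Theta(n^{-1/2})$, by Han, Jiang, and Wu [7]. The main theorem of [13] attains this rate with $O(n^5)$ integer operations, and Chen and Ma [2] attain it with $O(n^3)$. On the worst history, no predictor improves on the constant forecast $1/2$ [13, Proposition A.2]. Between these extremes, the known theorems give only Markov's inequality: with probability $1-\delta$, the loss is $O(1/(\delta\sqrt n))$.

**Contributions.** We strengthen the rate statement of [13, Theorem 2.2] to a sharp description of the tail.

- One predictor has loss at most
$$(1+o(1))\sqrt{\frac{\log^3(1/\delta)}{12\,n\delta}}$$
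with probability $1-\delta$, where $o(1)$ refers to $\delta\to0$ and is uniform in $n$ and the gap law. The predictor does not know $\delta$, and no such predictor has a smaller constant. The bound vanishes when $\delta\gg\log^3n/n$, whereas Markov's inequality requires $\delta\gg n^{-1/2}$.

- We determine what is gained by knowing the threshold. A predictor that keeps the optimal mean rate gains exactly a factor of two in tail probability. An unconstrained predictor gains two logarithmic factors.

- We find a transition at the second moment. The minimax value of $\mathbb EL^\alpha$ has order $n^{-\alpha/2}$ for $\alpha<2$. For $\alpha\ge2$ it is asymptotic to an explicit constant times $\log^{\alpha+1}n/n$.

- The predictor is an empirical hazard with a data-dependent pseudo-count, computed in one pass. This supplies an analysis of the plug-in approach suggested in [7].

Section 2 states the results. Section 3 defines the predictor, Section 4 explains the bounds, and Section 5 discusses earlier work and limitations. Complete proofs are in the appendices after the references.

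## 2 Model, tail criterion, and main results

Let $\mu$ be the law of a positive integer $T$ with finite mean $m$. Let $(X_t)_{t\in\mathbb Z}$ be the stationary binary process whose ones are separated by iid $\mu$-gaps. We use its standard cycle representation (see [13, Lemma F.2]). The gap $T_*$ that starts at the last renewal at or before time zero has law $\mathbb P(T_*=t)=t\mu(t)/m$. The gaps on either side of it are iid with law $\mu$, independent of $T_*$ and of its position.

The stationary age probabilities and the hazards are
$$\pi_a:=\frac{\mathbb P(T>a)}{m},\qquad h_a:=\mathbb P(T=a+1\mid T>a),\qquad a\ge0.$$
Ages with $\pi_a=0$ are omitted throughout. The sequence $\pi_a$ is nonincreasing and sums to one, and
$$(a+1)\pi_a\le1,\qquad \pi_ah_a=\pi_a-\pi_{a+1},\qquad \sum_a(a+1)\pi_ah_a=1.\tag{2.1}$$
The first renewal after time zero occurs at time $a+1$ with probability $\pi_a$.

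We observe $X^n=(X_1,\dots,X_n)$. Let $A\in\{0,\dots,n\}$ be its number of trailing zeros, and put $p:=\mathbb P(X_{n+1}=1\mid X^n)$. For $a<n$, the event $\{A=a\}$ has probability $\pi_a$, and $p=h_a$ on it. On the all-zero history, $p$ is the stationary conditional probability, so
$$\mathbb E[p;\,A=n]=\pi_n.\tag{2.2}$$

A predictor $q$ is a possibly randomized map from $\{0,1\}^n$ to $[0,1]$. Writing $d(\cdot\|\cdot)$ for binary KL divergence, define its loss and its worst-case tail by
$$L:=d(p\,\|\,q(X^n)),\qquad \mathcal T_n(q,\varepsilon):=\sup_{\mu:\,m<\infty}\mathbb P_\mu(L>\varepsilon).$$
Logarithms are natural, and $\log_+x=\max\{0,\log x\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We abbreviate
$$z:=n\varepsilon^2.$$

**Question 2.1.** A mean risk of order $n^{-1/2}$ gives $\mathcal T_n(q,\varepsilon)=O(z^{-1/2})$. What is the best possible decay in $z$, and can an efficient predictor attain it?

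**Theorem 2.2 (Minimax tail and linear-time attainment).**

1. *There is a deterministic predictor $\widehat q$ such that, for all $n\ge1$ and $\varepsilon>0$,*
$$\mathcal T_n(\widehat q,\varepsilon)\le\frac{\frac1{12}\log^3(e+z)+C\log^{7/3}(e+z)}{z}.\tag{2.3}$$
*Given only $x^n$, it outputs an exact rational using $O(n)$ operations on $O(\log n)$-bit integers and $O(\log n)$ bits of workspace.*

2. *Every sequence of predictors $(q_n)$ satisfies*
$$\limsup_{z\to\infty}\ \frac{z}{\log^3z}\ \sup_{n\ge1}\mathcal T_n\big(q_n,\sqrt{z/n}\big)\ge\frac1{12}.$$

3. *There is an absolute constant $C_*$ such that, for each fixed $C_0\ge C_*$,*
$$\inf\Big\{\mathcal T_n(q,\varepsilon):\ \sup_\mu\mathbb E_\mu L\le \frac{C_0}{\sqrt n}\Big\}=\Big(\frac1{24}+o(1)\Big)\frac{\log^3z}{z}$$
*as $z\to\infty$, uniformly over $n\ge1$ and $0<\varepsilon\le1$.*

4. *For all $n\ge1$ and $0<\varepsilon\le1/2$, up to absolute constant factors,*
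$$\inf_q\mathcal T_n(q,\varepsilon)\asymp\min\Big\{1,\frac{\log(e+z)}{z}\Big\}.$$

For the moments, put
$$\mathfrak R_n(\alpha):=\inf_q\sup_{\mu:\,m<\infty}\mathbb E_\mu L^\alpha,\qquad \kappa_\alpha:=\sup_{0<\theta<1}\frac{\theta^{\alpha-1}}{-\log(1-\theta)}\quad(\alpha\ge2).$$
Note that $\kappa_2=1$.

**Theorem 2.3 (All moments).** *For fixed $0<\alpha<2$, $\mathfrak R_n(\alpha)=\Theta(n^{-\alpha/2})$. For fixed $\alpha\ge2$, as $n\to\infty$,*
$$\mathfrak R_n(\alpha)=\Big(\frac{\kappa_\alpha}{(\alpha+1)\alpha^\alpha}+o(1)\Big)\frac{\log^{\alpha+1}n}{n}.$$
*The predictor $\widehat q$ attains the optimal order for every $\alpha>0$, and the optimal constant $1/12$ for $\alpha=2$.*

The case $\alpha=1$ is the rate statement of [13, Theorem 2.2].

**Proof architecture.** A counting argument reduces the trials observed at one age to an iid Bernoulli sequence with one inserted term. The loss then splits into three parts, and the part due to previously unseen gap lengths dominates the tail. For the lower bounds, a gap of length $n$ erases the past, and one hazard is hidden in each of many blocks of ages. Three choices of block lengths and hazards match the upper bounds.

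## 3 Construction and one-pass algorithm

Call a gap *completed* if both of its endpoints lie in $\{1,\dots,n\}$. Define
$$K:=\#\{\text{completed gaps of length}>A\},\qquad S:=\#\{\text{completed gaps of length }A+1\}.$$
Thus $K$ counts earlier trials at the current age, and $S$ counts their successes. If $K\ge1$, then $2A+2\le n$. In particular, $K=S=0$ whenever $A\ge n/2$.

Fix $\gamma\ge2$. Let $i$ be the least nonnegative integer with $2^{\gamma i}(K+1)\ge A+1$, and set
$$b:=\frac{1}{(i+2)\,2^i\,(K+1)},\qquad
\widehat q^{(\gamma)}(X^n):=\begin{cases}S/(K+1),&S\ge1,\\ b,&S=0.\end{cases}\tag{3.1}$$
The main predictor is $\widehat q:=\widehat q^{(2)}$. Other values of $\gamma$ are needed only for the exact constants of higher moments.

To compute $\widehat q$, scan $x^n$ from right to left. The first run of zeros gives $A$. A run-length counter then measures each completed gap and updates $K$ and $S$. Finally, $O(\log n)$ multiplications by four give $i$. The algorithm stores a constant number of integers, each polynomially bounded in $n$. This proves the computational claim in Theorem 2.2.

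For the analysis, define for integers $0\le s\le k$
$$g_h(k,s):=\begin{cases}d\big(h\,\|\,s/(k+1)\big),&s\ge1,\\ h\log_+(h(k+1)),&s=0,\end{cases}\qquad G:=g_p(K,S).\tag{3.2}$$
Then $0\le G\le\log(K+1)\le\log n$, so $G=0$ when $A\ge n/2$.

Call a function $\lambda:[0,\infty)\to[1,\infty)$ *admissible* if it is nondecreasing and $\lambda(t\rho)\le\lambda(\rho)+\log t$ for all $t\ge1$ and $\rho\ge0$. For such a function, put
$$H_\lambda:=\mathbf 1\{S=0\}\;p\,\lambda\big((A+1)p\big).$$
The function
$$\lambda_\gamma(\rho):=\gamma^{-1}\log_+\rho+\log(6+2\log_+\rho)$$
is admissible, because its slope with respect to $\log\rho$ is at most $1/2+1/3$. Lemma B.1 shows that the loss of $\widehat q^{(\gamma)}$ satisfies, on every history,
$$L\le G+2b+H_{\lambda_\gamma}.\tag{3.3}$$

## 4 Statistical guarantees

This section describes where the rates and constants come from. Table 1 lists the bounds proved in Appendix B for the terms of (3.3).

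Table 1: Loss components for $\gamma=2$ and large $z$.

| Term | Source of error | Probability of exceeding $\varepsilon$ |
|---|---|---|
| $G$ | Sampling error at the current age | $O(\log z/z)$ |
| $b$ | Mass spent on the pseudo-count | at most $2/z$ |
| $H_{\lambda_2}$ | Underestimating an unseen gap length | at most $(1/12+o(1))\log^3z/z$ |

The basic estimate is
$$\mathbb P(A=a,\ S=0)\le\frac{1}{(n-a)h_a}.$$
Index the ages by $u=\log(\varepsilon/\pi_a)$. Passing age $a$ increases $u$ by at least $h_a$, and only the range $0\le u\le\log z$ contributes to leading order. An unseen gap length at position $u$ makes $H_\lambda$ exceed $\varepsilon$ only if its hazard exceeds $\varepsilon/\lambda(e^u)$. Summing over ages gives the leading term
$$\frac1z\int_0^{\log z}\lambda(e^u)^2\,du.\tag{4.1}$$

The three tail regimes correspond to three shapes of $\lambda$:

- The main predictor has $\lambda(e^u)\approx u/2$, which gives $\log^3z/(12z)$.
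- A predictor that protects only its mean and one threshold can use $\lambda(e^u)\approx(u-\frac12\log z)_+$, which gives $\log^3z/(24z)$.
- A predictor that protects one threshold alone can use $\lambda\equiv1$, which gives order $\log z/z$.

Appendix C proves these upper bounds. Appendix D proves the matching lower bounds, using laws that divide the process into stretches of short gaps separated by gaps of length $n$. Every hazard must be relearned in each stretch, and each of the relevant scales of $u$ contributes to the tail.

## 5 Related work, scope, and limitations

### 5.1 Renewal prediction and high-probability estimation

The closest results are [7], [13], and [2]. All three average the conditionals of a block code, building on the renewal redundancy bounds of [3, 5], and all three bound the expected loss. Such averaging need not preserve optimality in deviation, as Audibert [1] showed in a different setting. Our proofs do not use compression.

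Empirical hazards are classical in survival analysis [9], and Morvai and Weiss [11] used empirical estimates at the current age to obtain consistency for renewal processes. Han, Jiang, and Wu [7] proposed a plug-in hazard for the present problem and noted the difficulty of analyzing it. Appendix H of [13] identifies the outcome-dependent sample size as an obstacle and treats a known bounded support. Lemma A.2 handles this obstacle by a counting argument in the spirit of Kac's recurrence formula [8].

Minimax quantiles are studied in general by Ma, Verchand, and Samworth [10]. Separations between estimators that do and do not know the confidence level are known for mean estimation [4] and for iid distribution estimation in KL divergence [12]. Mourtada's work [12] is the model for our distinction among parts 2–4 of Theorem 2.2, and for smoothing that depends on the threshold. His rates are polylogarithmic in $1/\delta$, whereas ours are polynomial.

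Our lower bound adapts two earlier ideas. The long gap plays the role of the lazy state in [6, 7], which turns a fixed-time loss into a cumulative one. Hiding a small probability among many candidate locations appears in [12, Lemma 1]. What we add is the arrangement of hidden hazards over many scales, calibrated to match (4.1). To our knowledge, the minimax tail and higher moments of the renewal prediction loss have not been determined before.

### 5.2 Scope and limitations

The upper bounds use only stationarity and a finite mean. The lower bounds allow randomization and unlimited computation.

We do not determine the leading constant in Theorem 2.2(4), or in Theorem 2.3 for $\alpha<2$. The constant $C$ in (2.3) is not optimized, and we claim no numerical improvement of the mean-risk constant of [13]. Our guarantees are worst-case and do not replace the distribution-adaptive rates of that paper. The lower bounds apply to the predictors of [2, 13], but we do not know whether those predictors match them.

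## A Summation and counting over ages

The first lemma converts sums over ages into integrals. The second removes the dependence between the number of visible trials and their outcomes.

**Lemma A.1 (Summation over ages).** *Let $\sigma>0$.*

*(a) If $f\ge0$ is nonincreasing on $(0,\infty)$, then $\mathbb E[p\,f(\pi_A);\ \pi_A\le\sigma]\le\int_0^\sigma f(v)\,dv$.*

*(b) If $f\ge0$ is nondecreasing on $[0,\infty)$, $\alpha\ge2$, $\eta\ge\sigma$, and $w\ge\log(\eta/\sigma)$, then*
$$\sum_{a:\ \sigma<\pi_a\le\eta}h_a^{\alpha-1}f\Big(\log\frac{\eta}{\pi_a}\Big)\le\kappa_\alpha\int_0^wf(u)\,du+f(w).$$

*Proof.* By (2.1) and (2.2), $\mathbb E[p;A=a]$ is the length of $(\pi_{a+1},\pi_a]$ when $a<n$, and of $(0,\pi_n]$ when $a=n$. These intervals are disjoint, and $f\ge f(\pi_a)$ on the interval belonging to $a$. This proves (a).

The ages in (b) form a finite interval, on which $u_a:=\log(\eta/\pi_a)$ lies in $[0,w]$. The last age contributes at most $f(w)$. For every other age, $u_{a+1}-u_a=-\log(1-h_a)$, so
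$$h_a^{\alpha-1}f(u_a)\le\kappa_\alpha\int_{u_a}^{u_{a+1}}f(u)\,du.$$
Summing proves (b). □

Fix an age $a<n$ and write $h=h_a$. Put $U=\mathbf 1\{T_*>a\}$ and $V=\mathbf 1\{T_*=a+1\}$. Then $V\le U$, and (2.1) gives
$$\mathbb P(V=1)=(a+1)\pi_ah\le h.\tag{A.1}$$
Let $R_0=0,R_1,R_2,\dots$ be the partial sums of an iid $\mathrm{Bern}(h)$ sequence independent of $(U,V)$. For a set $\mathcal B$ of integer pairs, define
$$\tau:=\sup\{k\ge0:\ (k,R_k)\in\mathcal B\ \text{ or }\ (k+U,R_k+V)\in\mathcal B\},$$
with $\tau=-1$ if there is no such $k$.

**Lemma A.2 (Counting visits).** *For every $\mathcal B$,*
$$\mathbb P\big(A=a,\ (K,S)\in\mathcal B\big)\le\min\Big\{\pi_a\,\mathbb P(\tau\ge0),\ \frac{\mathbb E(\tau+1)}{n-a}\Big\}.$$
*In particular, for real $x>0$, and with $1/0=\infty$,*
$$\mathbb P(A=a,\ K+1\le x)\le\frac{x}{n-a},\qquad \mathbb P(A=a,\ S=0)\le\frac1{(n-a)h_a}.\tag{A.2}$$

*Proof.* Call a gap a *trial* if its length exceeds $a$. Its *mark* is one if its length is $a+1$, and zero otherwise.

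Given $A=a$, the gaps before the current one are iid. The marks of the trials among them, read backward, are therefore iid $\mathrm{Bern}(h)$. The pair $(K,S)$ is the length and sum of an initial segment of this sequence. This proves the first bound.

For the second bound, let $\xi_1,\xi_2,\dots$ be the marks of the successive trials to the right of $T_*$, and let $\xi_0,\xi_{-1},\dots$ be those to its left. These marks are iid and independent of $(U,V)$. For fixed $j\ge0$, let $\tau_j$ be the value of $\tau$ computed from the sequence $\xi_j,\xi_{j-1},\dots$. It has the same law as $\tau$.

Let $(A_t,K_t,S_t)$ be the statistics of the window $X_{t-n+1},\dots,X_t$. Suppose that $a+1\le t\le n$ and $A_t=a$. The current gap starts at $t-a\ge1$, so it is the $(j+1)$st trial to the right of $T_*$ for some $j\ge0$. Different values of $t$ give different values of $j$.

The window contains the $j$ trials between $T_*$ and the current gap. Going further left, it can contain an earlier trial only if it contains all of $T_*$. Hence, for some $k\ge j$,
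$$(K_t,S_t)=\Big(k+u,\ \sum_{l=0}^{k-1}\xi_{j-l}+v\Big),\qquad (u,v)\in\{(0,0),(U,V)\}.$$
If this pair lies in $\mathcal B$, then $\tau_j\ge j$. Therefore
$$\sum_{t=a+1}^n\mathbf 1\{A_t=a,\ (K_t,S_t)\in\mathcal B\}\le\sum_{j\ge0}\mathbf 1\{\tau_j\ge j\}.$$
Taking expectations and using stationarity proves the second bound.

For $\mathcal B=\{(k,s):k+1\le x\}$ we have $\tau+1\le x$. For $\mathcal B=\{(k,s):s=0\}$, the variable $\tau+1$ is the index of the first success, whose mean is $1/h$. This gives (A.2). □

## B The three components of the loss

### B.1 Pathwise decomposition

We use the elementary inequalities
$$d(p\|x)\le p\log\frac px+2x\quad(x\le\tfrac12),\qquad d(p\|x)\ge p\log\frac px-p,\qquad d(0\|x)\ge x.\tag{B.1}$$

**Lemma B.1.** *On $\{S=0\}$, $p\log(p/b)\le G+H_{\lambda_\gamma}$. Consequently, (3.3) holds.*

*Proof.* We may assume $p>0$. Put $N=K+1$ and $\rho=(A+1)/N$. Then $i\le1+\log_+\rho/(\gamma\log2)$. Since $\gamma\log2\ge1$, it follows that $\log((i+2)2^i)\le\lambda_\gamma(\rho)$. Hence
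$$\log\frac pb\le\log(pN)+\lambda_\gamma\Big(\frac{(A+1)p}{pN}\Big)\le\log_+(pN)+\lambda_\gamma\big((A+1)p\big).$$
The last step uses monotonicity if $pN\ge1$, and admissibility with $t=1/(pN)$ otherwise. Multiplying by $p$ proves the first claim.

On $\{S=0\}$, (3.3) now follows from (B.1) and $b\le1/2$. On $\{S\ge1\}$ we have $L=G$. □

### B.2 Sampling error

Keep the notation of Lemma A.2. For $M\in\{1,2,4,\dots\}$, put
$$Z_M:=M\max_{M\le k+1<2M}\max\{g_h(k,R_k),\ g_h(k+U,R_k+V)\}.$$

**Lemma B.2 (Bernoulli maximal bound).** *For every $y\ge0$,*
$$\mathbb P(Z_M>y)\le C\min\{1,hM\}(1+y)^{-3}.$$

*Proof.* Write a pair appearing in $Z_M$ as $(N-1,s)$, and let $g=g_h(N-1,s)$. Then $M\le N\le2M$, $0\le s\le N-1$, and
$$|s-Nh|\le D:=2+\max_{k\le2M}|R_k-kh|.$$
Put $\nu=1+Mh(1-h)$. By Rosenthal's inequality [14], a sum of independent centered variables bounded by one, with total variance $v$, has twelfth moment at most $C(v+v^6)$. Doob's maximal inequality therefore gives $\mathbb ED^{12}\le C\nu^6$.

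We have
$$Ng\le\sum_{(r,x)}\frac{(r-x)^2}{\max\{r,1\}},$$
where the sum has the two terms $(r,x)=(s,Nh)$ and $(r,x)=(N-s,N(1-h))$. For $s\ge1$ this is the bound of KL divergence by $\chi^2$ divergence. For $s=0$ it follows from $x\log_+x\le x^2$.

In both terms, $|r-x|\le D$ and $1+x\ge\nu$. If $\max\{r,1\}\ge x/2$, then $3\max\{r,1\}\ge\nu$, and the term is at most $3D^2/\nu$. Otherwise $x>2$ and $r<x/2$, so $2\nu/3\le x<2D$. The term is then at most
$$x^2\le\frac{16D^4}{x^2}\le\frac{36D^4}{\nu^2}.$$
Thus $Z_M\le6D^2/\nu+72D^4/\nu^2$, and $\mathbb E(1+Z_M)^3\le C$. Markov's inequality proves the lemma when $2hM>1$.

Now suppose $2hM\le1$, so that $Nh\le1$. If $s=0$, then $g=0$. If $s\ge1$, then $h\le s/N$, and
$$Ng\le-N\log(1-s/N)\le\frac{Ns}{N-s}\le s(s+1).$$
Hence $Z_M\le R^*(R^*+1)$, where $R^*=R_{2M}+V$. By (A.1), $R^*$ is stochastically dominated by $\mathrm{Bin}(2M+1,h)$. The $j$th factorial moment of this binomial is at most $(3hM)^j$, and $3hM\le3/2$. Therefore
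$$\mathbb E[(1+Z_M)^3;\ Z_M>0]\le27\,\mathbb E(R^*)^6\le ChM,$$
and Markov's inequality applies again. □

**Proposition B.3.** *For all $\varepsilon>0$, $\mathbb P(G>\varepsilon)\le C\log(e+z)/z$.*

*Proof.* We may assume $z\ge1$. Only ages $a<n/2$ contribute. Apply Lemma A.2 with $\mathcal B=\{g_h>\varepsilon\}$. In the following sums, $M$ runs over the powers of two. Lemma B.2 gives
$$\mathbb P(\tau\ge0)\le\sum_M\mathbb P(Z_M>M\varepsilon)\le\frac{Ch}{\varepsilon},$$
$$\mathbb E(\tau+1)\le\sum_M2M\,\mathbb P(Z_M>M\varepsilon)\le C\min\Big\{\frac1\varepsilon,\frac h{\varepsilon^2}\Big\}.$$
Here we used $\sum_M(M\varepsilon)^j(1+M\varepsilon)^{-3}\le C$ for $j=1,2$. Consequently,
$$\mathbb P(A=a,\ G>\varepsilon)\le C\min\Big\{\frac{\pi_ah_a}{\varepsilon},\ \frac1{n\varepsilon},\ \frac{h_a}{z}\Big\}.$$

For ages with $\pi_a\le1/(n\varepsilon)$, the first bound telescopes to at most $C/z$. There are at most $1/\varepsilon$ ages with $\pi_a>\varepsilon$, and the second bound gives them a total of at most $C/z$. For the remaining ages, Lemma A.1(b) gives $\sum h_a\le1+\log z$, and we use the third bound. □

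### B.3 The pseudo-count and unseen gap lengths

**Proposition B.4.** *For all $\gamma\ge2$ and $\varepsilon>0$, $\mathbb P(b>\varepsilon)\le2/(n\varepsilon^\gamma)$.*

*Proof.* We may assume $n\varepsilon^\gamma\ge2$. If $A\ge n/2$, then $K=0$ and $b\le2^{-i}\le(A+1)^{-1/\gamma}\le\varepsilon$. So only ages below $n/2$ contribute.

For a given index $i$, the event $b>\varepsilon$ requires
$$K+1<N_i:=\frac1{(i+2)2^i\varepsilon}.$$
This forces $2^i<1/\varepsilon$ and $A+1\le2^{\gamma i}N_i$. By (A.2), the contribution of this index is at most
$$2^{\gamma i}N_i\cdot\frac{2N_i}{n}\le\frac{2}{n\varepsilon^\gamma(i+2)^2}.$$
Finally, $\sum_{i\ge0}(i+2)^{-2}<1$. □

**Proposition B.5.** *Let $\lambda$ be admissible. For all $\varepsilon,\sigma>0$,*
$$\mathbb P(H_\lambda>\varepsilon,\ \pi_A\le\sigma)\le\frac\sigma\varepsilon\big(\lambda(\varepsilon/\sigma)+1\big).\tag{B.2}$$
*If $z\ge1$, then*
$$\mathbb P(H_\lambda>\varepsilon)\le\frac1z\Big(\int_0^{\log z}\lambda(e^u)^2\,du+C\lambda(z)^2\Big).\tag{B.3}$$

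*Proof.* The event $H_\lambda>\varepsilon$ implies $S=0$ and
$$p>\frac{\varepsilon}{\lambda((A+1)\varepsilon)}\ge\frac{\varepsilon}{\lambda(\varepsilon/\pi_A)}.\tag{B.4}$$
The first inequality follows from $\lambda\ge1$ if $p>\varepsilon$, and from monotonicity otherwise. The second uses (2.1).

By (B.4), Markov's inequality, and Lemma A.1(a), the left side of (B.2) is at most
$$\frac1\varepsilon\int_0^\sigma\lambda(\varepsilon/v)\,dv\le\frac1\varepsilon\int_0^\sigma\Big(\lambda(\varepsilon/\sigma)+\log\frac\sigma v\Big)dv.$$
This proves (B.2).

For (B.3), take $\sigma=\max\{1/(n\varepsilon),2/n\}$. Then $\varepsilon/\sigma\le z$ and $\sigma/\varepsilon=\max\{1,2\varepsilon\}/z$. Since $H_\lambda\le\lambda(n+1)$, we may assume $\varepsilon\le\lambda(n+1)$. If $\varepsilon>1/2$, then $n+1\le8z$, so $\varepsilon\le\lambda(z)+\log8$. In all cases, the right side of (B.2) is at most $C\lambda(z)^2/z$.

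Every remaining age has $\pi_a>2/n$. For such an age, $a<n/2$ and
$$\frac1{n-a}\le\frac{1+2a/n}{n}\le\frac{1+a\pi_a}{n}.\tag{B.5}$$
There are at most $1/\varepsilon$ remaining ages with $\pi_a>\varepsilon$. By (A.2) and (B.4), each contributes at most $2\lambda(1)/(n\varepsilon)$. Their total is at most $2\lambda(z)/z$.

Finally, suppose $\sigma<\pi_a\le\varepsilon$. If this age contributes, then (B.4) gives $1/h_a\le h_a\lambda(\varepsilon/\pi_a)^2/\varepsilon^2$. By (A.2) and (B.5),
$$\mathbb P(A=a,\ H_\lambda>\varepsilon)\le\frac{h_a\lambda(\varepsilon/\pi_a)^2+a\pi_ah_a\lambda(z)^2}{z}.$$
Sum the first term using Lemma A.1(b) with $\alpha=2$, and the second using (2.1). □

## C Upper bounds

### C.1 All thresholds and all moments

**Proposition C.1.** *For $\gamma=2$, put $\overline L=G+2b+H_{\lambda_2}$. Then $\mathbb P(\overline L>\varepsilon)$ is at most the right side of (2.3). Consequently, $\mathbb E\overline L^{\,\alpha}=O_\alpha(n^{-\alpha/2})$ for $0<\alpha<2$, uniformly in $\mu$.*

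*Proof.* Put $w=\log z$. By enlarging $C$, we may assume $w\ge3$. Let $t=w^{-2/3}<1/2$. Propositions B.3 and B.4 give
$$\mathbb P(G>t\varepsilon/2)+\mathbb P(b>t\varepsilon/4)\le\frac{Cw}{t^2z}=\frac{Cw^{7/3}}{z}.$$
Since $\int_0^w\lambda_2(e^u)^2du=w^3/12+O(w^2\log w)$, Proposition B.5 gives
$$\mathbb P\big(H_{\lambda_2}>(1-t)\varepsilon\big)\le\frac{w^3/12+Cw^2\log w}{(1-t)^2z}\le\frac{w^3/12+Cw^{7/3}}{z}.$$
A union bound proves the tail estimate. In particular, $\mathbb P(\sqrt n\,\overline L>x)\le Cx^{-2}\log^3(e+x^2)$, and integration proves the moment bound. □

**Proposition C.2.** *For fixed $\alpha\ge\gamma\ge2$, the predictor $\widehat q^{(\gamma)}$ satisfies*
$$\sup_\mu\mathbb E_\mu L^\alpha\le\Big(\frac{\kappa_\alpha}{(\alpha+1)\gamma^\alpha}+o(1)\Big)\frac{\log^{\alpha+1}n}{n}.$$

*Proof.* Integrating Proposition B.3 up to $\varepsilon=\log n$ gives $\mathbb EG^2=O(\log^2n/n)$. Since $G\le\log n$, it follows that $\mathbb EG^\alpha=O(\log^\alpha n/n)$. Proposition B.4 gives $\mathbb Eb^\alpha\le\mathbb Eb^\gamma=O(\log n/n)$.

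Write $\lambda=\lambda_\gamma$, and note that $H_\lambda\le\mathbf 1\{S=0\}\,p\lambda(A+1)$. Use Lemma A.1(a) on the event $\pi_A\le2/n$, and use (A.2) and (B.5) elsewhere. For $n\ge2$, this gives
$$\begin{aligned}
\mathbb EH_\lambda^\alpha&\le\frac{2\lambda(n+1)^\alpha}{n}+\frac1n\sum_{a:\,\pi_a>2/n}(1+a\pi_a)\,h_a^{\alpha-1}\lambda(1/\pi_a)^\alpha\\
&\le\frac{\kappa_\alpha}{n}\int_0^{\log n}\lambda(e^u)^\alpha\,du+\frac{4\lambda(n+1)^\alpha}{n}.
\end{aligned}$$
The second line uses Lemma A.1(b) with $\eta=1$, together with $h_a^{\alpha-1}\le h_a$ and (2.1). The integral is asymptotic to $\log^{\alpha+1}n/((\alpha+1)\gamma^\alpha)$. Apply Minkowski's inequality to (3.3). □

### C.2 A prescribed threshold

Both predictors in this subsection still output $S/(K+1)$ when $S\ge1$.

**Proposition C.3.** *Let $0<\varepsilon\le1/2$. The predictor $q$ that outputs $\varepsilon/2$ when $S=0$ satisfies $\mathcal T_n(q,\varepsilon)\le C\log(e+z)/z$.*

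*Proof.* We may assume $z\ge4$. If $S=0$ and $p\le\varepsilon/2$, then $L\le\varepsilon$ by (B.1). Thus $L>\varepsilon$ implies either $G>\varepsilon$ or $H_\lambda>\varepsilon/2$ with $\lambda\equiv1$. Apply Propositions B.3 and B.5. □

**Proposition C.4.** *There is an absolute constant $C_*$ such that, for $0<\varepsilon\le1$ and all sufficiently large $z$, some predictor $q$ satisfies*
$$\sup_\mu\mathbb E_\mu L\le\frac{C_*}{\sqrt n},\qquad \mathcal T_n(q,\varepsilon)\le\frac{\frac1{24}\log^3z+C\log^{5/2}z}{z}.$$

*Proof.* Take $\gamma=2$, and put $w=\log z$, $N_0=e^{\sqrt w}/\varepsilon$, and $y=\sqrt z\,e^{-\sqrt w}$. When $S=0$, output $q=\max\{b,b'\}$, where
$$b':=\frac\varepsilon w\min\Big\{1,\frac{y}{(A+1)\varepsilon}\Big\}\,\mathbf 1\{K+1\le N_0,\ A+1\le n\varepsilon/2\}.$$
For large $z$ we have $y\ge1$ and $\max\{b,b'\}\le1/2$.

*The mean.* Lemma B.1 and (B.1) give $L\le\overline L+2b'$. By (A.2),
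$$\mathbb Eb'\le\frac{2N_0y}{nw}\sum_{1\le j\le n\varepsilon/2}\min\Big\{\frac\varepsilon y,\frac1j\Big\}\le\frac{2N_0y(1+w)}{nw}\le\frac4{\sqrt n}.$$
Proposition C.1 now bounds $\mathbb EL$.

*The tail.* Put $t=1/(4\sqrt w)$. By Propositions B.3 and B.4 and by (B.2), the event
$$\mathcal E:=\{G>t\varepsilon\}\cup\{b>t\varepsilon\}\cup\{H_{\lambda_2}>\varepsilon/2,\ \pi_A\le2/(n\varepsilon)\}$$
has probability at most $Cw^2/z$.

Suppose that $L>\varepsilon$ outside $\mathcal E$. Then $S=0$. For large $z$, (B.1) and $b'\le\varepsilon/w$ give
$$p\log(p/q)>(1-3t)\varepsilon.\tag{C.1}$$
Lemma B.1 then gives $H_{\lambda_2}>(1-4t)\varepsilon>\varepsilon/2$. Since $\mathcal E$ does not occur, $\pi_A>2/(n\varepsilon)$, and hence $A+1<n\varepsilon/2$.

By (B.4) at threshold $\varepsilon/2$, we have $p>\varepsilon/(2\lambda_2(z))\ge\varepsilon/(2w)$. If $K+1>N_0$, then
$$G=p\log_+(p(K+1))\ge\frac{\varepsilon}{2w}\big(\sqrt w-\log(2w)\big)>t\varepsilon,$$
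which is excluded. So the indicator in $b'$ equals one.

Consider the admissible function $\lambda(\rho)=\log w+\log_+(\rho/y)$. If $p\le\varepsilon$, then
$$\log\frac pq\le\log\frac p{b'}=\log w+\log\frac p\varepsilon+\log_+\frac{(A+1)\varepsilon}{y}\le\lambda\big((A+1)p\big),$$
and (C.1) gives $H_\lambda>(1-3t)\varepsilon$. If $p>\varepsilon$, the same conclusion follows from $\lambda\ge1$. Finally,
$$\int_0^w\lambda(e^u)^2du=\int_0^w\big(\log w+(u-w/2+\sqrt w)_+\big)^2du=\frac{w^3}{24}+O(w^{5/2}).$$
Apply (B.3) at threshold $(1-3t)\varepsilon$ and add $\mathbb P(\mathcal E)$. □

## D Matching lower bounds

### D.1 Hidden hazards behind a long gap

Choose numbers $\theta_1,\dots,\theta_B\in(0,1)$ and integers $\ell_1,\dots,\ell_B\ge2$. Put
$$r_0:=1,\qquad r_j:=\prod_{i\le j}(1-\theta_i),\qquad \Lambda:=\sum_{j=1}^B\frac{\ell_j}{r_j}.$$
For a nondecreasing $\varphi:[0,\infty]\to[0,\infty]$, define
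$$\psi_j:=\inf_{x\in[0,1]}\Big\{\varphi\big(d(\theta_j\|x)\big)+(1-\theta_j)(\ell_j-1)\,\varphi\big(d(0\|x)\big)\Big\}.$$

**Proposition D.1.** *If $\Lambda\le n$, then for every predictor there is a law $\mu$ supported in $\{1,\dots,n\}$ such that*
$$\mathbb E_\mu\varphi(L)\ge\frac1{n+\Lambda}\sum_{j=1}^B\frac{\psi_j}{\theta_j}\Big(1-\frac{2r_{j-1}}{\theta_j}\Big)_+.$$

*Proof.* We bound the average over a finite prior. By conditioning on private randomness, we may assume that $q$ is deterministic.

*The prior.* Starting at age zero, lay out consecutive blocks $I_B,I_{B-1},\dots,I_1$ with $|I_j|=\ell_j$. Since $\sum_j\ell_j<\Lambda\le n$, they end before age $n-1$. Choose $\zeta_j$ uniformly in $I_j$, independently over $j$. Set $h_{\zeta_j}=\theta_j$ and $h_{n-1}=1$, and let all other hazards be zero.

A gap reaches $I_j$ with probability $r_B/r_j$, and has length $n$ with probability $r_B$. Hence
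$$m\le r_B(\Lambda+n),\qquad \pi_a\ge\frac1{n+\Lambda}\quad(0\le a<n).$$

*Reduction to cumulative cost.* Let $Y$ be the renewal process started with a renewal at time zero, and let $a_t$ be its age at time $t$. For $0\le t<n$ and $y\in\{0,1\}^t$,
$$\mathbb P_\mu(X^n=0^{n-t-1}1y)=\pi_{n-t-1}\,\mathbb P_\mu(Y^t=y).$$
Therefore
$$\mathbb E_\mu\varphi(L)\ge\frac1{n+\Lambda}\,\mathbb E_\mu\sum_{t=0}^{n-1}\varphi\Big(d\big(h_{a_t}\,\|\,q(0^{n-t-1}1Y^t)\big)\Big).\tag{D.1}$$

*One block.* Generate $Y$ from independent sequences of $\mathrm{Bern}(\theta_j)$ coins, one sequence for each block. The next coin of block $j$ is used at each visit to age $\zeta_j$.

Fix $j$, and let $Y'$ be the trajectory obtained by replacing all coins of block $j$ by zero. It depends only on the locations and coins of the other blocks. For $k\ge0$, let $E_k$ be the event that $Y'$ visits every age of $I_j$ at least $k+1$ times by time $n-1$.

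Given the locations, the gaps of $Y'$ are iid. Removing the hazard $\theta_j$ multiplies each survival probability by at most $1/(1-\theta_j)$, so their mean is at most $2nr_B/(1-\theta_j)$. Each gap passes through $I_j$ with probability $r_B/r_j$. By Wald's identity, the $(k+1)$st such gap ends at a time whose mean is at most $2n(k+1)r_{j-1}$. If it ends by time $n$, then $E_k$ occurs. Markov's inequality gives
$$\mathbb P(E_k)\ge1-2(k+1)r_{j-1}.\tag{D.2}$$

Condition on the other blocks, and suppose that $E_k$ occurs. For $a\in I_j$, let $x_a$ be the prediction in (D.1) evaluated along $Y'$ at its $(k+1)$st visit to $a$. The process $Y$ agrees with $Y'$ up to that visit in each of two disjoint cases:

- We have $\zeta_j=a$, and the first $k$ coins of block $j$ are zero. This has probability $(1-\theta_j)^k/\ell_j$ and costs $\varphi(d(\theta_j\|x_a))$.
- We have $\zeta_j\ne a$, and the first $k+1$ coins of block $j$ are zero. This has probability $(1-\theta_j)^{k+1}(\ell_j-1)/\ell_j$ and costs $\varphi(d(0\|x_a))$.

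Summing over $a\in I_j$ gives a conditional expected cost of at least $(1-\theta_j)^k\psi_j$.

Each cost is charged to the $(k+1)$st visit of $Y$ to age $a$, so no term of (D.1) is counted twice. By (D.2), block $j$ contributes at least
$$\psi_j\sum_{k\ge0}(1-\theta_j)^k\,\mathbb P(E_k)\ge\frac{\psi_j}{\theta_j}\Big(1-\frac{2r_{j-1}}{\theta_j}\Big)_+$$
to the prior average of the sum in (D.1). Sum over $j$. □

### D.2 Tails under a moment constraint

**Proposition D.2.** *Fix $0<s<2$ and $C_0>0$. If a predictor $q$ satisfies $\sup_\mu\mathbb E_\mu L^s\le C_0n^{-s/2}$, then*
$$\mathcal T_n(q,\varepsilon)\ge\Big(\frac s{24}-o(1)\Big)\frac{\log^3z}{z}$$
*as $z\to\infty$, uniformly over $n$, such predictors $q$, and $0<\varepsilon\le1$.*

*Proof.* Take $\varphi(x)=\mathbf 1\{x>\varepsilon\}+n^{s/2}x^s/z$. For every $\mu$,
$$\mathbb E_\mu\varphi(L)\le\mathcal T_n(q,\varepsilon)+C_0/z.\tag{D.3}$$

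*Parameters.* Put $w=\log z$ and $W=w/2-(8/s)\log w$, and assume that $z$ is large. Let $\theta_1=1-\varepsilon/w^2$ and $\ell_1=2$. Write $u_j=\log(r_1/r_j)$, so that $u_1=0$. For $j\ge2$, define recursively
$$v_j=W-\frac{u_{j-1}}s,\qquad \theta_j=\frac\varepsilon{v_j},\qquad \ell_j=1+\big\lceil2z^{1-s/2}(v_je^{1+v_j})^s\big\rceil.$$
Continue as long as $v_j\ge2$, and let $B$ be the last such index.

For $j\ge2$ we have $\theta_j\le1/2$ and $u_j-u_{j-1}\ge\theta_j\ge\varepsilon/W$. Since $u_{B-1}\le sW$, it follows that $B\le Cw^2/\varepsilon$. The stopping rule also gives $u_B>s(W-2)$.

*The cost of a block.* Let $j\ge2$ and $x_j=\theta_je^{-1-v_j}$. If $x<x_j$, then (B.1) gives $d(\theta_j\|x)>\theta_jv_j=\varepsilon$. If $x\ge x_j$, then
$$(1-\theta_j)(\ell_j-1)\varphi\big(d(0\|x)\big)\ge\frac{\ell_j-1}{2}\cdot\frac{n^{s/2}x_j^s}{z}\ge1.$$
Thus $\psi_j\ge1$. Moreover, $2r_{j-1}/\theta_j\le2r_1W/\varepsilon\le1/w$.

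*The length constraint.* For $j\ge2$,
$$\ell_j\le Cw^2z^{1-s/2}e^{sv_j},\qquad \frac1{r_j}\le\frac{2w^2e^{u_{j-1}}}{\varepsilon}.$$
Since $e^{sv_j+u_{j-1}}=e^{sW}=z^{s/2}w^{-8}$, we get $\ell_j/r_j\le Cz/(\varepsilon w^4)$. Hence
$$\Lambda\le\frac{2w^2}{\varepsilon}+\frac{Cz}{\varepsilon^2w^2}\le n\Big(\frac{2w^2}{z}+\frac C{w^2}\Big)=o(n).$$

*The sum.* We have $u_j-u_{j-1}\le\theta_j/(1-\theta_j)\le\varepsilon/(v_j-1)$. Comparing a left Riemann sum with the integral of a nonincreasing function gives
$$\begin{aligned}
\sum_{j=2}^B\frac1{\theta_j}&\ge\frac1{\varepsilon^2}\sum_{j=2}^B(u_j-u_{j-1})(v_j-1)^2\\
&\ge\frac1{\varepsilon^2}\int_0^{s(W-2)}\Big(W-1-\frac us\Big)^2du=(1-o(1))\frac{s\,w^3}{24\,\varepsilon^2}.
\end{aligned}$$
Apply Proposition D.1 and compare with (D.3). □

### D.3 Unconstrained tails and higher moments

**Proposition D.3.** *For every predictor $q$, $n\ge1$, and $0<\varepsilon\le1/2$,*
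$$\mathcal T_n(q,\varepsilon)\ge c\min\{1,\log(e+z)/z\}.$$

*Proof.* Define $\omega\in(0,0.68)$ by $\cos^2\omega=e^{-\varepsilon}$, and put $\theta=\sin^2(2.1\,\omega)$. Then $2.1\,\omega<\pi/2$, $\theta\asymp\varepsilon$, and $\theta\le0.99$.

For $\beta,\beta'\in[0,\pi/2]$, Jensen's inequality gives the Bhattacharyya bound
$$d(\sin^2\beta\,\|\sin^2\beta')\ge-2\log\cos(\beta-\beta').$$
If $d(0\|\sin^2\beta')\le\varepsilon$, then $\beta'\le\omega$, and therefore $d(\theta\|\sin^2\beta')>\varepsilon$. So, for $\varphi(x)=\mathbf 1\{x>\varepsilon\}$, a block of length two with hazard $\theta$ has $\psi_j\ge1-\theta$.

First suppose that $z\ge z_0$, a large absolute constant. Take all $\ell_j=2$, and set $\theta_1=1-\theta/4$ and $\theta_2=\dots=\theta_B=\theta$, where
$$B-1=\Big\lfloor\frac{\log(n\theta^2/8)}{-\log(1-\theta)}\Big\rfloor\ge\frac{c\log z}{\varepsilon}.$$
Then $\Lambda\le8\theta^{-2}(1-\theta)^{-(B-1)}\le n$, and $2r_{j-1}/\theta\le1/2$ for $j\ge2$. Proposition D.1 gives
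$$\mathcal T_n(q,\varepsilon)\ge\frac{(B-1)(1-\theta)}{4n\theta}\ge\frac{c\log z}{z}.$$

If $z<z_0$ and $n\ge4z_0$, apply this bound at the larger threshold $\sqrt{z_0/n}\le1/2$. Monotonicity in $\varepsilon$ gives a constant lower bound.

If $n<4z_0$, use two deterministic gap laws, as in [13, Proposition A.2]. Gaps of length $n+1$ give $p=1$ on $0^n$, while gaps of a large length $M$ give $p=1/(M-n)$. Under both laws, this history has probability at least $1/(n+1)$. A loss of at most $1/2$ under the first law requires an output of at least $e^{-1/2}$. For large $M$, every such output has loss above $1/2$ under the second law. Hence $\mathcal T_n(q,\varepsilon)\ge1/(2n+2)\ge c$. □

**Proposition D.4.** *For fixed $\alpha\ge2$,*
$$\mathfrak R_n(\alpha)\ge\Big(\frac{\kappa_\alpha}{(\alpha+1)\alpha^\alpha}-o(1)\Big)\frac{\log^{\alpha+1}n}{n}.$$

*Proof.* Fix $\theta\in(0,1)$ and put $\beta=-\log(1-\theta)$. Take $\varphi(x)=x^\alpha$, $\theta_j=\theta$, and
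$$\ell_j=\lfloor ne^{-\beta j}/\log^2n\rfloor.$$
Let $B$ be the last index with $\ell_B\ge\log n$. Then $B\sim(\log n)/\beta$, and $\Lambda\le Bn/\log^2n=o(n)$.

Put $x_j=((1-\theta)(\ell_j-1))^{-1/\alpha}\log\ell_j$. If $x\ge x_j$, the second term in the definition of $\psi_j$ is at least $\log^\alpha\ell_j$. If $x<x_j$, then (B.1) gives
$$d(\theta\|x)\ge\frac\theta\alpha\log\ell_j-O_{\theta,\alpha}(\log\log\ell_j).$$
Hence $\psi_j\ge(1-o(1))(\theta/\alpha)^\alpha\log^\alpha\ell_j$, uniformly in $j\le B$.

Since $\sum_jr_{j-1}\le1/\theta$,
$$\sum_{j=1}^B\Big(1-\frac{2r_{j-1}}\theta\Big)_+\log^\alpha\ell_j\ \ge\ \sum_{j=1}^B\log^\alpha\ell_j-\frac{2\log^\alpha n}{\theta^2}\ =\ (1-o(1))\frac{\log^{\alpha+1}n}{(\alpha+1)\beta}.$$
Proposition D.1 therefore gives
$$\liminf_{n\to\infty}\frac{n\,\mathfrak R_n(\alpha)}{\log^{\alpha+1}n}\ge\frac{\theta^{\alpha-1}}{(\alpha+1)\alpha^\alpha\beta}.$$
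Take the supremum over $\theta$. □

### D.4 Proofs of the main theorems

*Proof of Theorem 2.2.* Part 1 follows from (3.3), Proposition C.1, and the algorithm of Section 3.

For part 2, we may assume that the limit superior is finite. Then $\mathbb P_\mu(\sqrt nL>x)=O(x^{-2}\log^3x)$ for large $x$, uniformly in $n$ and $\mu$. By integration, the hypothesis of Proposition D.2 holds for every $s<2$, with a constant independent of $n$. Applying that proposition with any $n\ge z$ shows that the limit superior is at least $s/24$. Let $s\uparrow2$.

Part 3 combines Proposition C.4 with Proposition D.2 for $s=1$. Part 4 combines Propositions C.3 and D.3. □

*Proof of Theorem 2.3.* For $\alpha<2$, the upper bound is Proposition C.1, and the lower bound follows from Proposition D.3 at $\varepsilon=1/(2\sqrt n)$. For $\alpha\ge2$, Proposition C.2 with $\gamma=\alpha$ matches Proposition D.4. Propositions C.1 and C.2 with $\gamma=2$ give the claims about $\widehat q$. □
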